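# Instance-Wise Competitive Ratios for Unbounded One-Way Trading

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the unbounded one-way trading problem, a seller offers one divisible unit of a product to buyers who arrive online, and he knows nothing about their prices or their number. The known guarantees are functions of $r^*$, the highest price divided by the first price. Chin, Fu, Jiang, Ting and Zhang obtained the competitive ratio $O(\log r^*\log^{(2)}r^*\cdots(\log^{(h)}r^*)^{1+\epsilon})$, and a theorem of Dawid et al. determines exactly which guarantees in terms of $r^*$ are possible. The algorithms behind both results have unbounded ratio on inputs with three buyers.

This paper replaces $\log r^*$ by the difficulty of the input itself. Let $\rho$ be the best ratio of a seller who is told the sequence of buyers but not where it stops. When buyers accept any amount, $\rho$ is at most $1+\ln r^*$ and at most the number of buyers. For this case we give an algorithm with ratio at most $3.26\,\rho\,\log_2\rho\,\log_2\log_2\rho\cdots$, where only factors above 1 are included. We also show that, for non-decreasing $C$, the ratio $C(\lceil\rho\rceil)$ is achievable if and only if $\sum_{j\ge1}1/C(j)\le1$. When buyers have quotas, no algorithm has bounded ratio even on the inputs with $\rho\le1+\delta$, for any $\delta>0$. There we use $\eta$, the best ratio of a seller who is told the sequence of buyers but not which of them will show up. For non-decreasing $C\ge e$, we achieve the ratio $C(\eta)$ whenever $\int_0^\infty du/C(u)\le1/e$, and we prove that no algorithm achieves it unless $\int_1^\infty du/C(u)\le1/e$.

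## 1 Introduction

The *one-way trading problem* of El-Yaniv et al. [8] asks how a fixed stock should be sold to buyers who come one at a time, at prices that the seller cannot influence. The standard example is the conversion of one currency into another at daily exchange rates. If each buyer also limits the amount he will take, we obtain the online fractional knapsack problem, which models bidding under a budget [12] and the booking of airline seats [3]. We study the *unbounded* version considered by Chin et al. [5], in which the seller has no advance information about the prices.

Formally, the seller has one divisible unit. An input $\sigma$ is a non-empty finite sequence of $n$ buyers, and buyer $t$ has a price $p_t>0$ and a quota $q_t\in(0,1]$. On seeing $(p_t,q_t)$, the seller irrevocably sells an amount $x_t\in[0,q_t]$, subject to $\sum_t x_t\le1$. He is not told which buyer is the last, and unsold product is worth nothing. The input is *without quotas* if every $q_t$ equals 1; this is the main case in [5]. The *ratio* of an algorithm $A$ on $\sigma$ is $\mathrm{OPT}(\sigma)/A(\sigma)$, where $A(\sigma)=\sum_t p_tx_t$ and $\mathrm{OPT}(\sigma)$ is the best offline revenue. We write $p^*=\max_t p_t$ and $r^*=p^*/p_1$.

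A randomized algorithm can be replaced by the deterministic one that sells its expected amounts. Hence our lower bounds also hold for expected revenue against an oblivious adversary.

**Previous results.**
El-Yaniv et al. [8] showed that the optimal ratio is $\Theta(\log(M/m))$ when the prices lie in a known interval $[m,M]$. Without such an interval, Chin et al. [5, 6] gave, for each $h$ and $\epsilon>0$, an algorithm whose ratio for large $r^*$ is
$$O\big(\log r^*\,\log^{(2)}r^*\cdots\log^{(h-1)}r^*\,(\log^{(h)}r^*)^{1+\epsilon}\big), \tag{1}$$
where $\log^{(i)}$ is the $i$-fold logarithm. They proved that $\epsilon=0$ is impossible. They also extended (1) to buyers with quotas, treating $p_1$ as the lowest price.

The dependence on $r^*$ is in fact known exactly. Dawid et al. [7, Proposition 2.1] proved that, without quotas and for non-decreasing $F\ge0$, the revenue $p_1F(r^*)$ can be guaranteed if and only if
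$$\int_1^\infty F(y)\,y^{-2}\,dy\le1. \tag{2}$$
(Their investor may also buy, but the strategies that attain (2) only sell.) Thus no further progress is possible in terms of $r^*$ alone.

Nevertheless, these algorithms can do badly on easy inputs. In both [5] and [7], the total amount sold is a non-decreasing function $S$ of the current value of $r^*$. On the three prices $1,R,R^2$, any such algorithm earns at most $R+R^2(S(R^2)-S(R))=o(R^2)$, so its ratio is unbounded. A seller who gives one third of his stock to each of the three buyers has ratio at most 3.

Finer guarantees are known when the seller has advance information. Ball and Queyranne [3] found the optimal ratio for a known set of prices, and Lan et al. [9] treated known bounds on the demand at each price. For a known price interval, the algorithms of [8] and [2] exploit inputs that deviate from the worst case. Lin et al. [10] sell to each buyer just enough to earn a fixed fraction of the increase that he causes in the offline optimum. We use these increases as well.

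**Our Contribution.**
For a class $\mathcal C$ of inputs, let $c(\mathcal C)=\inf_A\sup_{\sigma\in\mathcal C}\mathrm{OPT}(\sigma)/A(\sigma)$, where the online algorithm $A$ may be designed for $\mathcal C$. We measure the difficulty of a single input by
$$\rho(\sigma)=c(\{\text{prefixes of }\sigma\}),\qquad \eta(\sigma)=c(\{\text{subsequences of }\sigma\}).$$
Clearly $1\le\rho\le\eta$. Our algorithm has no advance information, yet its ratio is bounded by a nearly linear function of these quantities. Below, a *profile* is a non-decreasing function $C:[0,\infty)\to[1,\infty]$, and $1/\infty=0$.

*Without quotas*, the ratio $C(\lceil\rho\rceil)$ is achievable if and only if $\sum_{j\ge1}1/C(j)\le1$ (Theorems 1 and 3). One explicit algorithm has ratio at most $3.26\,\rho\log_2\rho\log_2\log_2\rho\cdots$. Since $\rho\le\min\{n,1+\ln r^*\}$, this implies (1) for all $h$ and $\epsilon$, and it gives a constant ratio on inputs where the algorithms of [5, 7] have unbounded ratio. The same algorithm also meets a guarantee $F$ for which (2) is an equality.

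*With quotas*, no algorithm has bounded ratio on the inputs with $\rho\le1+\delta$ (Theorem 5), so we turn to $\eta$. We define a quantity $L\le\eta$ that can be computed online. For a profile $C\ge e$, the ratio $C(L)$ is achievable if and only if $\int_0^\infty du/C(u)\le1/e$ (Theorems 2 and 4). Moreover, whenever some algorithm achieves $C(\eta)$ for a profile $C$, ours achieves $C(\eta+1)$ (Corollary 2).

As a consequence, a single algorithm has ratio at most $8.86\,c\log_2c\log_2\log_2c\cdots$ on every class that is closed under deleting buyers, where $c$ is the optimal ratio for that class (Corollary 1). The main technical steps are Lemma 5, which produces the constant $e$, and Lemmas 6 and 7, which show that this constant is necessary.

## 2 Upper bound

Like the algorithm of [5], ours sells the area under a non-increasing function. We call $f:[0,\infty)\to[0,1]$ a *schedule* if it is non-increasing and $\int_0^\infty f\le1$. The seller keeps a *clock*, and when a buyer advances the clock from $a$ to $a'$, that buyer receives $\int_a^{a'}f$. In [5] the clock is the normalized highest price. We need a clock that advances only when the input becomes harder.

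Let $\mathrm{OPT}_t$ be the optimum for the first $t$ buyers, with $\mathrm{OPT}_0=0$. Put $g_t=\mathrm{OPT}_t-\mathrm{OPT}_{t-1}$ and $p_t^*=\max_{i\le t}p_i$. Two observations lead to the definition.

- Selling $g_t/p_t$ to buyer $t$ earns exactly $g_t$, as in [10]. This suggests the clock $\sum_t g_t/p_t$, which turns out to be right when there are no quotas.
- With quotas, that clock can be much too fast. Take $N$ rounds of $N$ buyers, each with quota $1/N$. Let the prices halve from one buyer to the next within a round, and let every price be at least twice all prices of earlier rounds. Then $\sum_t g_t/p_t\ge N/2$. However, $\eta\le2$, because it suffices to serve the first buyer who shows up in each round. A run of falling prices should therefore cost little.

We charge each gain at the highest price seen so far in a subsequence, and we take the worst subsequence.

**Definition 1.** *The* value *of a set $S$ of buyers is*
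$$v(S)=\sum_{i\in S}\frac{g_i}{\max\{p_j:\ j\in S,\ j\le i\}}.$$
*The* clock *after $t$ buyers is $L_t=\max_{S\subseteq\{1,\dots,t\}}v(S)$. We put $L_0=0$, $\ell_t=L_t-L_{t-1}$ and $L=L(\sigma)=L_n$.*

---

**Algorithm 1:** Selling by the clock, $A_f$

Set $L_0\leftarrow0$.
**for** each arriving buyer $t$ **do**
&emsp;Compute $g_t$ and $L_t$.
&emsp;Sell $x_t=\int_{L_{t-1}}^{L_t}f(u)\,du$ to this buyer.
**end for**

---

The clock is a weighted relative of the length of a longest increasing subsequence (see [1]), and a similar dynamic program computes it. Let $D_t(\theta)$ be the largest value of a set $S\subseteq\{1,\dots,t\}$ whose prices are all at most $\theta$. Then $D_t(\theta)=D_{t-1}(\theta)$ for $\theta<p_t$, and
$$D_t(\theta)=\max_{p_t\le\theta'\le\theta}\big(D_{t-1}(\theta')+g_t/\theta'\big)\qquad\text{for }\theta\ge p_t .$$
The function $D_t$ jumps only at prices already seen, and $L_t=D_t(p_t^*)$. So buyer $t$ can be processed with $O(t)$ arithmetic operations and one evaluation of the integral.

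**Lemma 1.** *We have $0\le g_t\le p_tq_t$, and deleting earlier buyers cannot decrease $g_t$. Furthermore,*
$$g_t/p_t^*\le\ell_t\le g_t/p_t .$$
*In particular, $A_f$ is feasible for every schedule $f$.*

*Proof.* For a set of buyers, let $Q(\theta)$ be the total quota of those with price above $\theta$. Serving the highest prices first shows that the optimum for this set is $\int_0^\infty\min\{1,Q(\theta)\}\,d\theta$. Taking $Q$ for the buyers before $t$, we get
$$g_t=\int_0^{p_t}\min\big\{q_t,\max\{0,1-Q(\theta)\}\big\}\,d\theta ,$$
which gives the first two claims.

Adding $t$ to a set $S\subseteq\{1,\dots,t-1\}$ leaves the old terms of $v(S)$ unchanged and adds one term between $g_t/p_t^*$ and $g_t/p_t$. This gives the bounds on $\ell_t$. Finally, $0\le x_t\le\ell_t\le q_t$ because $f\le1$, and $\sum_t x_t\le\int_0^\infty f\le1$. □

Next we compare the clock with $\rho$ and $\eta$. Let $\sigma_S$ be the subsequence formed by $S$. A *record* is a price that exceeds all earlier prices. We list the records as $p_1=P_1<\dots<P_k=p^*$ and put $P_0=0$.

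**Lemma 2.** *(i) For every input and every non-empty $S$, we have $v(S)\le\rho(\sigma_S)$. Moreover,*
$$L\le\min\Big\{\eta,\ \sum_t q_t,\ 1+\ln\frac{p^*}{p_{\min}}\Big\},\qquad\text{where }p_{\min}=\min_t p_t .$$
*(ii) For every input without quotas,*
$$L=\rho=\sum_{i=1}^k\Big(1-\frac{P_{i-1}}{P_i}\Big)\le\min\{k,\ 1+\ln r^*\}.$$

*Proof.* (i) Number the buyers of $\sigma_S$ from 1 to $s$. Let $O_i$ be the optimum and $m_i$ the highest price among the first $i$ of them, with $O_0=0$ and $1/m_{s+1}=0$. By Lemma 1,
$$v(S)\le V:=\sum_{i=1}^s\frac{O_i-O_{i-1}}{m_i}.$$
Suppose an algorithm has ratio at most $c$ on every prefix of $\sigma_S$. Its revenue $R_i$ after $i$ buyers is then at least $O_i/c$, and it sells at least $(R_i-R_{i-1})/m_i$ to the $i$-th buyer. Summation by parts gives
$$1\ge\sum_{i=1}^sR_i\Big(\frac1{m_i}-\frac1{m_{i+1}}\Big)\ge\frac1c\sum_{i=1}^sO_i\Big(\frac1{m_i}-\frac1{m_{i+1}}\Big)=\frac Vc .$$
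Hence $v(S)\le\rho(\sigma_S)\le\eta(\sigma)$.

The bound $L\le\sum_t q_t$ follows from $\ell_t\le q_t$. For the last bound, note that $m_i\ge\max\{p_{\min},O_i\}$ and $O_s\le p^*$. Therefore
$$V\le\int_0^{p^*}\frac{dy}{\max\{p_{\min},y\}}=1+\ln\frac{p^*}{p_{\min}} .$$

(ii) Here $g_t=P_i-P_{i-1}$ if buyer $t$ brings the record $P_i$, and $g_t=0$ otherwise. By Lemma 1, $\ell_t=g_t/p_t$ for every $t$. So $L$ equals the displayed sum, which is also $v(\{1,\dots,n\})$, and (i) gives $L\le\rho$.

Conversely, a seller who knows $L$ can sell $\ell_t/L$ to buyer $t$ and earn $\mathrm{OPT}_t/L$ on each prefix. Thus $\rho\le L$. The first term of the sum is 1, and each later term is at most $\min\{1,\ln(P_i/P_{i-1})\}$. □

The sum in (ii) is the expression found by Ball and Queyranne [3] for a known set of prices, here evaluated on the records of the input. It can be far smaller than both $k$ and $\ln r^*$. For example, if the price jumps from 1 to $R$ and then rises to $2R$ in any number of steps, then $\rho<3$.

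**Lemma 3.** *For every schedule $f$ and every input without quotas,*
$$A_f(\sigma)\ge p^*\int_{\rho-1}^{\rho}f(u)\,du\qquad\text{and}\qquad A_f(\sigma)\ge p_1F_f(r^*),$$
*where $F_f(r)=\int_0^1f(u)\,du+\int_1^r f(1+\ln y)\,dy$.*

*Proof.* For $0<z\le p^*$, let $P(z)$ be the smallest record that is at least $z$, and put $u(y)=\int_0^y dz/P(z)$. By Lemma 2, the clock shows $u(P_i)$ after the $i$-th record, and $u(p^*)=\rho$. On $(P_{i-1},P_i)$ we have $u'=1/P_i$, so the revenue from the $i$-th record is $\int_{P_{i-1}}^{P_i}f(u(y))\,dy$. Hence
$$A_f(\sigma)=\int_0^{p^*}f(u(y))\,dy .$$
Since $P(z)\le p^*$, we have $u(y)\le\rho-1+y/p^*$. As $f$ is non-increasing, the first bound follows.

For the second bound, $u(y)=y/p_1$ when $y\le p_1$. When $y\ge p_1$, the inequality $P(z)\ge z$ gives $u(y)\le1+\ln(y/p_1)$. Substituting these into the integral gives $p_1F_f(r^*)$. □

Exchanging the order of integration shows that $\int_1^\infty F_f(y)y^{-2}\,dy=\int_0^\infty f$. So if $f$ has integral 1, the second bound of Lemma 3 meets (2) with equality. The first bound is thus obtained on top of a guarantee in $r^*$ that cannot be improved.

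For an explicit schedule we use the product of iterated logarithms, which is familiar from unbounded search [4] and from universal codes for the integers [11].

**Definition 2.** *Let $\Pi(u)=1$ for $0\le u\le1$, and $\Pi(u)=u\cdot\Pi(\log_2u)$ for $u>1$.*

Thus $\Pi(u)=u\log_2u\log_2\log_2u\cdots$, with only the factors above 1 included, and $\Pi$ is non-decreasing. The following computation is standard.

**Lemma 4.** *The function $f_0=(1-\ln2)/\Pi$ is a schedule with integral 1.*

*Proof.* Let $t_0=0$, $t_{j+1}=2^{t_j}$ and $I_j=\int_{t_j}^{t_{j+1}}du/\Pi(u)$. Then $I_0=1$, and the substitution $y=\log_2u$ gives $I_{j+1}=(\ln2)I_j$. Hence $\sum_j I_j=1/(1-\ln2)$. □

**Theorem 1.** *Consider inputs without quotas.*

*(i) If a profile $C$ satisfies $\sum_{j\ge1}1/C(j)\le1$, then there is a schedule $f$ such that $A_f$ has ratio at most $C(\lceil\rho\rceil)$ on every input. If $1/C$ is also convex on $[1,\infty)$, the ratio is at most $C(\rho)$.*

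*(ii) On every input, $A_{f_0}$ has ratio at most $3.26\,\Pi(\rho)\le3.26\,\Pi(\min\{k,1+\ln r^*\})$.*

*Proof.* (i) Let $f=1/C(j)$ on $(j-1,j]$ for $j\ge1$, and let $f(0)=1/C(1)$. This is a schedule. For $j\le\rho<j+1$,
$$\int_{\rho-1}^\rho f=\frac{j+1-\rho}{C(j)}+\frac{\rho-j}{C(j+1)} .$$
This is at least $1/C(\lceil\rho\rceil)$, and it is at least $1/C(\rho)$ when $1/C$ is convex. Now apply Lemma 3.

(ii) By Lemma 3 the ratio is at most $1/f_0(\rho)$, and $1/(1-\ln2)<3.26$. The second inequality follows from Lemma 2. □

To recover (1), observe that the first $h$ factors of $\Pi(1+\ln r^*)$ have the orders $\log r^*,\dots,\log^{(h)}r^*$. If $y$ is the $h$-th factor, the remaining factors multiply to $\Pi(\log_2y)=y^{o(1)}$. Removing $\epsilon$ in this way is already possible with (2); the improvement lies in replacing $\log r^*$ by $\rho$. On any three prices, for instance, the ratio of $A_{f_0}$ is below 16.

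We now allow quotas. The identity $p_t\ell_t=g_t$ no longer holds, and a buyer with a low price may contribute much more to the optimum than he pays for his part of the clock. The next lemma shows that the total loss is at most a factor $e$.

**Lemma 5.** *For every input, $\mathrm{OPT}(\sigma)\le e\sum_t p_t\ell_t$.*

*Proof.* Define the potential
$$\Phi_t=\int_0^\infty\big(L_t-D_t(\theta)\big)\,d\theta .$$
The integrand is non-negative and vanishes for $\theta\ge p_t^*$. So $0\le\Phi_t<\infty$, and $\Phi_0=0$. It suffices to prove
$$g_t+\Phi_t-\Phi_{t-1}\le e\,p_t\ell_t \tag{3}$$
and then sum over $t$.

If $g_t=0$, then $\ell_t=0$ and $D_t=D_{t-1}$, so (3) holds. Otherwise write $p,g,\ell$ for $p_t,g_t,\ell_t$. By Lemma 1, $\ell>0$ and $z:=g/\ell\ge p$. We bound the increase of the integrand on three ranges.

- For $\theta<p$, the function $D$ does not change, so the increase is $\ell$.
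- For $p\le\theta<z$, add buyer $t$ to a set attaining $D_{t-1}(\theta)$. This shows that $D_t(\theta)\ge D_{t-1}(\theta)+g/\theta$, so the increase is at most $\ell-g/\theta$.
- For $\theta\ge z$, take a set $S$ attaining $L_t$, and let $\theta^*$ be its highest price. Since $\ell>0$, the set contains $t$, and so $L_t\le L_{t-1}+g/\theta^*$. Hence $\theta^*\le z\le\theta$ and $D_t(\theta)=L_t$. The new integrand is zero, so the increase is at most zero.

Integrating, and using $\ln y\le y-1$, we obtain
$$\Phi_t-\Phi_{t-1}\le\ell z-g\ln\frac zp=g\ln\frac{ep}{z}\le g\Big(\frac{ep}z-1\Big)=e\,p\ell-g .$$
This is (3). □

**Theorem 2.** *For every schedule $f$ and every input, with or without quotas,*
$$A_f(\sigma)\ge\frac{f(L)}e\,\mathrm{OPT}(\sigma).$$
*Consequently, if a profile $C\ge e$ satisfies $\int_0^\infty du/C(u)\le1/e$, then $A_{e/C}$ has ratio at most $C(L)\le C(\eta)$. The algorithm $A_{f_0}$ has ratio at most*
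$$8.86\,\Pi\Big(\min\Big\{\eta,\ \sum_t q_t,\ 1+\ln\frac{p^*}{p_{\min}}\Big\}\Big).$$

*Proof.* Since $f$ is non-increasing, $x_t\ge f(L)\,\ell_t$. Multiply by $p_t$, sum over $t$ and apply Lemma 5. The consequences follow from Lemma 2, because $e/C$ is a schedule and $e/(1-\ln2)<8.86$. □

When $p_1$ is the lowest price, the last bound implies the result of [5] for buyers with quotas. Our theorems also let us compare $A_{f_0}$ with algorithms designed for special classes of inputs.

**Corollary 1.** *Let $\mathcal C$ be a non-empty class of inputs with $c(\mathcal C)<\infty$.*

*(i) If $\mathcal C$ has no quotas and is closed under taking prefixes, then $A_{f_0}$ has ratio at most $3.26\,\Pi(c(\mathcal C))$ on $\mathcal C$.*

*(ii) If $\mathcal C$ is closed under taking subsequences, then $A_{f_0}$ has ratio at most $8.86\,\Pi(c(\mathcal C))$ on $\mathcal C$. Moreover, $c(\mathcal C)\le e\sup_{\sigma\in\mathcal C}\rho(\sigma)$.*

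*Proof.* Every $\sigma\in\mathcal C$ has $\rho(\sigma)\le c(\mathcal C)$ in case (i), and $\eta(\sigma)\le c(\mathcal C)$ in case (ii). Apply Theorems 1 and 2.

For the last claim, let $c=\sup_{\sigma\in\mathcal C}\rho(\sigma)\ge1$. Each $\sigma_S$ belongs to $\mathcal C$, so Lemma 2(i) gives $L\le c$ throughout $\mathcal C$. Apply Theorem 2 with the schedule that equals $1/c$ on $[0,c]$ and zero afterwards. □

## 3 Lower bound

In this section we show that the conditions on $C$ in Theorems 1 and 2 are necessary, and that $\eta$ cannot be replaced by $\rho$ when there are quotas. Without quotas, rapidly rising prices are enough.

**Theorem 3.** *Let $C$ be a profile. If some algorithm has ratio at most $C(\lceil\rho\rceil)$ on every input without quotas, then $\sum_{j\ge1}1/C(j)\le1$. The same conclusion holds if its ratio is at most $C(\rho)$.*

*Proof.* Since $C(\rho)\le C(\lceil\rho\rceil)$, it suffices to prove the first claim. Send the prices $B,B^2,\dots,B^k$, where $B>1$. The prefix of length $j$ has $\rho\le j$, so the revenue after $j$ buyers is at least $B^j/C(j)$. The earlier buyers paid at most $B^{j-1}$ in total, so $x_j\ge1/C(j)-1/B$. Hence $\sum_{j\le k}1/C(j)\le1+k/B$. Let $B\to\infty$ and then $k\to\infty$. □

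To obtain the factor $e$ with quotas, we use blocks of falling prices in which all buyers offer the same total payment. A seller who does not know where a block ends can be forced to keep selling as the prices fall. A seller who knows the end can collect the required revenue from the first buyers of the block, using about $1/e$ times as much product.

Fix $b>1$, $\delta\in(0,1)$ and a positive integer $N$, and put
$$\beta=\frac{b-1}{\ln b},\qquad a_i=\delta b^{\,i-N},\qquad d_i=\Big(1-\frac1b\Big)a_i\qquad(1\le i\le N).$$
A *block* with payment $R$ and length $m\le N$ consists of $m$ buyers, the $i$-th having quota $d_i$ and price $R/d_i$. Its *weight* is $a_m$. Note that $d_1+\dots+d_m<a_m\le\delta$.

A *block input* is a concatenation of blocks in which the first block has $R=1$ and each later block has $R$ equal to the highest price before it. All its prices are distinct. Its weight is the sum of the weights of its blocks.

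**Lemma 6.** *A block input of weight $W$ has $L\le\beta W/e$ and $\eta\le1+\beta W/e$.*

*Proof.* We first bound $L$. Consider a set $S$ and a block of length $m$ that meets $S$. Let $i$ be the first index of this block in $S$, and put $\nu=m-i+1$. The block contributes at most $\nu$ terms to $v(S)$. Each has numerator at most $R$ and denominator at least $R/d_i$. So the contribution is at most
$$\nu d_i=(b-1)\,a_m\,\nu b^{-\nu}\le\frac{(b-1)a_m}{e\ln b}=\frac{\beta a_m}e .$$
Summing over the blocks gives the bound on $L$.

To bound $\eta$, let $c=1+\beta W/e$. We describe a seller who knows the block input and has ratio at most $c$ on all its subsequences. He recognizes each buyer by the price and treats the blocks separately.

Suppose that the $j$-th buyer to show up from a block of length $m$ has index $i_j$ in that block. Starting from $s_0=0$, the seller computes
$$T_j=\frac{j+m-i_j}c,\qquad s_j=\max\big\{s_{j-1},\ \min\{s_{j-1}+1,\ T_j\}\big\},$$
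and sells this buyer the fraction $s_j-s_{j-1}$ of his quota. Since $T_j\ge j/c$ and $c>1$, induction gives $s_j\ge j/c$. The seller has therefore earned at least $jR/c$ from the first $j$ buyers of the block, whose total payment cannot exceed $jR$. Summing over the blocks shows that his ratio is at most $c$.

It remains to check that he sells at most one unit. Let $J$ be the last $j$ with $s_j>s_{j-1}$ in the block, and put $\nu=J+m-i_J$. Then $s_J\le T_J=\nu/c$. The sequence $T_j$ is non-increasing, so for $j<J$ we have $s_j<s_J\le T_j$, which forces $s_j=s_{j-1}+1$. Thus the first $J-1$ buyers are served in full, and $J-1<s_J\le J$.

For $j\le J$ we have $i_j\le i_J-(J-j)=m-\nu+j$, and so $d_{i_j}\le d_mb^{\,j-\nu}$. The amount sold in the block is therefore at most
$$\int_0^{s_J}d_mb^{\lceil z\rceil-\nu}\,dz\le\int_0^{\nu/c}d_mb^{\,z+1-\nu}\,dz=\beta a_m\,b^{-\nu}\big(b^{\nu/c}-1\big).$$
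With $y=(\nu/c)\ln b$,
$$b^{-\nu}\big(b^{\nu/c}-1\big)=e^{-(c-1)y}(1-e^{-y})\le y\,e^{-(c-1)y}\le\frac1{e(c-1)} .$$
The total amount over all blocks is at most $\beta W/(e(c-1))=1$. □

The adversary below plays against a seller who claims ratio at most $G(W)$ on block inputs of weight $W$, where $G$ is a profile. It ends a block as soon as the seller has spent enough on it. The parameter $T$ limits the total weight.

---

**Algorithm 2:** Adversary for buyers with quotas

Set $w\leftarrow0$.
**while** $w+\delta\le T$ **do**
&emsp;Open a new block. Set $\gamma\leftarrow(1-\delta)/G(w+\delta)$ and $m\leftarrow0$.
&emsp;**repeat**
&emsp;&emsp;Set $m\leftarrow m+1$ and send the $m$-th buyer of the block.
&emsp;&emsp;Let $X_m$ be the amount sold so far in this block.
&emsp;**until** $X_m\ge\gamma a_m$
&emsp;Set $w\leftarrow w+a_m$.
**end while**

---

**Lemma 7.** *Fix $b>1$ and a profile $G$. Suppose that an algorithm has ratio at most $G(W)$ on every block input of weight $W$, for all choices of $\delta$ and $N$. Then $\int_0^\infty dw/G(w)\le1$.*

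*Proof.* Take $T>0$ with $G(T)<\infty$; if there is no such $T$, the integral is zero. Choose $0<\delta<\min\{1,T\}$ and an integer $N$ with
$$\delta N\ge G(T)+\frac1{b-1}. \tag{4}$$
Run Algorithm 2.

We claim that each block ends within $N$ buyers. Suppose instead that $X_i<\gamma a_i$ for all $i\le N$ in a block with payment $R$, opened at weight $w$. Write $\pi_i=R/d_i$ for its prices. Then $(\pi_i-\pi_{i+1})a_i=R$ and $\pi_Na_N=Rb/(b-1)$. By summation by parts, the revenue from this block is
$$\sum_{i=1}^{N-1}(\pi_i-\pi_{i+1})X_i+\pi_NX_N<\gamma R\Big(N+\frac1{b-1}\Big).$$
The revenue from earlier blocks is at most $R$, since no earlier price exceeds $R$.

The input sent so far has weight $w+\delta\le T$. Its optimum is at least $NR$, because all buyers of the current block can be served in full. The guarantee of the algorithm gives
$$\frac{N}{G(w+\delta)}<1+\frac{1-\delta}{G(w+\delta)}\Big(N+\frac1{b-1}\Big).$$
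Hence $\delta N<G(T)+1/(b-1)$, contrary to (4). This proves the claim.

Every block has weight at least $a_1>0$, so the adversary stops, and it does so with $w+\delta>T$. In a block that raises the weight from $w$ to $w'$, the algorithm sells at least
$$(1-\delta)\frac{w'-w}{G(w+\delta)}\ge(1-\delta)\int_{w+\delta}^{w'+\delta}\frac{dy}{G(y)} .$$
It has only one unit, so $(1-\delta)\int_\delta^T dy/G(y)\le1$. Let $\delta\to0$, and take the supremum over all $T$ with $G(T)<\infty$. □

**Theorem 4.** *Let $C$ be a profile, and allow quotas.*

*(i) If some algorithm has ratio at most $C(L)$ on every input, then $\int_0^\infty du/C(u)\le1/e$.*

*(ii) If some algorithm has ratio at most $C(\eta)$ on every input, then $\int_1^\infty du/C(u)\le1/e$.*

*Proof.* By Lemma 6, we may apply Lemma 7 with $G(w)=C(\beta w/e)$ in case (i), and with $G(w)=C(1+\beta w/e)$ in case (ii). After a change of variable, the integral in question is at most $\beta/e$. Now let $b\to1$, so that $\beta\to1$. □

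**Corollary 2.** *(i) If some algorithm has ratio at most $C(\eta)$ on every input, for a profile $C$, then some $A_f$ has ratio at most $C(\eta+1)$ on every input.*

*(ii) For $c\ge1$, the optimal ratio on the class $\{\sigma:\eta(\sigma)\le c\}$ lies between $e(c-1)$ and $ec$.*

*Proof.* (i) By Theorem 4(ii), $f(u)=\min\{1,e/C(u+1)\}$ is a schedule. The same theorem gives $C(2)\ge e$, since $1/C(2)\le\int_1^2du/C(u)$. By Theorem 2 and $\eta\ge1$, the ratio of $A_f$ is at most $e/f(\eta)=\max\{e,C(\eta+1)\}=C(\eta+1)$.

(ii) For the upper bound, use Theorem 2 with $f=1/c$ on $[0,c]$ and $f=0$ afterwards. For the lower bound, suppose that the ratio $K$ is achievable on the class. Apply Theorem 4(ii) to the profile that equals $K$ on $[0,c]$ and $\infty$ afterwards. This gives $(c-1)/K\le1/e$. □

The class in (ii) is closed under taking subsequences and satisfies $\rho\le c$. Letting $c\to\infty$ shows that the constant $e$ in Corollary 1(ii) is best possible.

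Finally, we show that Theorem 1 has no counterpart in terms of $\rho$ when there are quotas.

**Theorem 5.** *Let $K\ge1$ and $\delta>0$. For every online algorithm, there is an input with quotas that has $\rho\le1+\delta$ and on which the ratio of the algorithm exceeds $K$.*

*Proof.* Let $b=4K+1$, take an integer $N\ge2K(1+1/\delta)$, and put $d_i=b^{\,i-N-1}$ for $0\le i\le N$. Then $\sum_i d_i<1/(b-1)\le1/4$.

The adversary plays in rounds. Let $R$ be the highest price before the current round, with $R=1$ in the first round. Buyer 0 of the round has quota $d_0$ and price $R/(\delta d_0)$. For $1\le i\le N$, buyer $i$ has quota $d_i$ and price $R/d_i$. As soon as the algorithm sells at least $d_m/(2K)$ to a buyer $m\ge1$, the round is *interrupted* and a new round begins. If a round is not interrupted, the input ends after its buyer $N$. Each interruption uses at least $d_1/(2K)$ of the product, so the input does end.

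Let $R$ now refer to the last round. The optimum is at least $NR$. The algorithm earns at most $R$ before this round, at most $R/\delta$ from its buyer 0, and less than $NR/(2K)$ from its other buyers. The total is less than $NR/K$, so the ratio exceeds $K$.

Consider a seller who knows this input and serves every buyer in full, except the last buyer of each interrupted round. In a round interrupted at $m$, he sells
$$\sum_{i<m}d_i<\frac{d_m}{b-1}=\frac{d_m}{4K},$$
which is at most half of what the online algorithm sold in that round. Including the last round, he sells at most $1/2+1/4$ units in total.

The full payment of each skipped buyer is $\delta$ times the payment of buyer 0 in the same round, who was served earlier. So on every prefix, the optimum is at most $1+\delta$ times this seller's revenue. Hence $\rho\le1+\delta$. □

## 4 Conclusion

We have bounded the competitive ratio of unbounded one-way trading in terms of the ratio of a seller who knows the list of buyers in advance. Without quotas, the achievable bounds $C(\lceil\rho\rceil)$ are described exactly by a series condition. With quotas, the bounds $C(L)$ with $C\ge e$ are described exactly by an integral condition with the constant $1/e$. For the bounds $C(\eta)$, our necessary and sufficient conditions still differ by a shift of one in the argument, and closing this gap is open.

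Our results assume linear payments, a single product and no notice of the last buyer. It would be interesting to find the corresponding clock for concave payments, or for a seller who may sell his remaining stock at the final price.
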